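# About Sinai localization for particle approximations of Feynman-Kac formulae in a bounded random potential on ℤ

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the long time behaviour of the Moran particle approximation of a Feynman-Kac formula when the number $N\ge2$ of particles is fixed. The mutations are simple symmetric random walks on $\mathbb Z$. The potential is i.i.d., nonconstant, and bounded away from zero and infinity. We prove that at time $t$ the whole population is localized at a distance of order $(\log t)^2$ from its starting point, with the limit law of Sinai's walk. This holds for every mutation rate if the law of the potential has infinite support, and for all but finitely many mutation rates otherwise. When the support is infinite, it also holds for the Fleming-Viot system with $N\ge3$. The traps are created by the irreversibility of the particle system, and the proof consists in showing that the logarithm of its invariant measure, taken along the diagonal, rescales to a nondegenerate Brownian motion.

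## 1 Introduction

Our aim is to find out where a Moran particle system of fixed size goes in the long run, in the simplest disordered situation.

Let $(S_t)_{t\ge0}$ be the random walk on $\mathbb Z$ which starts from $0$ and jumps to each neighbour at rate $\mu>0$. A bounded positive function $U$ on $\mathbb Z$, called the landscape, defines the normalized Feynman-Kac formulae

$$
\eta_t(\varphi)=\frac{\mathbb E\big[\varphi(S_t)\exp\int_0^tU(S_s)\,ds\big]}{\mathbb E\big[\exp\int_0^tU(S_s)\,ds\big]}. \tag{1}
$$

Their Moran approximation is the empirical measure of $N$ particles $\xi_t=(\xi^1_t,\dots,\xi^N_t)$ started at $0$. Each particle moves like $S$. Moreover, a particle at $z$ gives birth at rate $U(z)$, and its child replaces a uniformly chosen particle. In the Fleming-Viot variant, which corresponds to $-U$ in (1), a particle at $z$ dies at rate $U(z)$ and restarts from the position of one of the others.

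Del Moral and Miclo [5] proved strong propagation of chaos for the Moran system over bounded time intervals, on any measurable state space. At the end of their section 5 they point out that their estimates do not cover fixed $N$ and large times. They observe there that a potential bounded away from zero eventually makes all particles descend from one ancestor. Later time-uniform estimates, such as [4, 6], assume that the normalized semigroup forgets its initial condition uniformly. They do not tell how fast the particles explore an infinite rugged landscape.

So let the $U(z)$ be i.i.d., their law having a compact support $K\subset(0,\infty)$. Three classical limits suggest that the exploration is at least diffusive.

- A single particle travels a distance $\sqrt t$.
- For $N=\infty$, (1) is the parabolic Anderson model. For a two-valued landscape, for instance, its mass moves to favourable islands at distance $t^{1-o(1)}$ (see [8] for this theory).
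- When mutations are rare, the Moran population is usually replaced by one walker, which jumps from $x$ to a neighbour $y$ at rate $N\mu U(y)^{N-1}/\sum_{k=0}^{N-1}U(x)^kU(y)^{N-1-k}$. This walk is reversible for $U^{N-1}$ (cf. [13]). Its conductances are bounded above and below, so it is diffusive.

The true behaviour is different. Suppose that we are in one of the following cases:

**(a)** the Moran system with $N\ge2$, $K$ infinite and any $\mu>0$;

**(b)** the Moran system with $N\ge2$, $K$ finite with at least two points, and $\mu$ outside a finite set depending on $N$ and $K$;

**(c)** the Fleming-Viot system with $N\ge3$, $K$ infinite and any $\mu>0$.

Our main result (theorems 4.1 and 5.1) is that all the particles are then, with high probability, within $o((\log t)^2)$ of a point $b_t$ determined by the landscape. For some constant $\sigma>0$, the variable $\sigma^2b_t/(\log t)^2$ converges in law to the density

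$$
\frac2\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\exp\Big(-\frac{(2k+1)^2\pi^2}{8}|x|\Big), \tag{2}
$$

which Kesten [7] and Golosov found for Sinai's walk [14]. Informally, every asymmetric pattern of the landscape acts on the population as a small ratchet. These ratchets point in random directions, and their effects add up to arbitrarily high barriers.

The closest rigorous work is that of Bolthausen and Goldsheid [3]. They obtain Sinai's behaviour for random walks on a strip with i.i.d. layers, by means of products of random matrices and under an algebraic nondegeneracy condition. Our cloud of particles has infinitely many shapes, and its transitions involve arbitrarily distant parts of the landscape, so we need another method. Nondegeneracy is also a real issue: it fails for two Fleming-Viot particles, because of an invariant measure found by Kwaśnicki [9].

For three or more Fleming-Viot particles, Lin and Lu discovered that the ancestral line can circulate on a three-state graph [10], and that the Brownian system can explode [11]. Our periodic computations display the same kind of circulation. In the physics literature, Aranson, Tsimring and Vinokur [2] used a small mutation approximation to predict Sinai pinning in a related model, where it is caused by disorder in the mutation rates.

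Section 2 quantifies the observation of [5] about common ancestors and deduces resistance estimates. Section 3 proves an invariance principle for the logarithm of the invariant measure, with a variance $\sigma^2\ge0$. Section 4 proves localization when $\sigma>0$. These steps are valid for a general selection rule. Section 5 shows that one periodic landscape with nonzero speed forces $\sigma>0$, and constructs such a landscape for the Moran system. The Fleming-Viot computation is in the appendix.

## 2 The setting

### 2.1 Hypotheses on the model

We are given $N\ge2$, $\mu>0$, a probability $\nu$ with compact support $K\subset(0,\infty)$, and a continuous selection rule $w:(0,\infty)^2\to(0,\infty)$. Let $w_-$ and $w_+$ be the minimum and the maximum of $w$ on $K^2$. A landscape is an element $U$ of $K^{\mathbb Z}$. We write $\mathbf P=\nu^{\otimes\mathbb Z}$ and $\mathbf E$ for the law of the landscape and its expectation, and $\mathbb P,\mathbb E$ for those of the particles in a fixed landscape.

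The process $\xi$ on $\mathbb Z^N$ has generator

$$
\mathcal Lf(x)=\mu\Delta f(x)+\sum_{i\ne j}w\big(U(x_i),U(x_j)\big)\big(f(x^{i,j})-f(x)\big). \tag{3}
$$

Here $\Delta f(x)=\sum_{|y-x|=1}(f(y)-f(x))$, and $x^{i,j}$ is obtained from $x$ by replacing $x_i$ with $x_j$. The Moran rule is $w(u,u')=u'/N$ and the Fleming-Viot rule is $w(u,u')=u/(N-1)$. Translations and reflections of $\mathbb Z$ preserve $\mathbf P$ and are compatible with (3).

Put $\Lambda=2N\mu+N(N-1)w_+$, and let $(X_k)_{k\ge0}$ be the irreducible chain with transition matrix $I+\mathcal L/\Lambda$. We realize $\xi_t$ as $X_{\mathcal N_t}$, where $\mathcal N$ is an independent Poisson process of rate $\Lambda$.

For $z\in\mathbb Z$, the configuration $\mathbf z=(z,\dots,z)$ is said to be *collapsed*, and $\mathbb P_z$ refers to the chain started from it. We use three stopping times:

- $T_z$ is the first $k\ge1$ such that $X_k=\mathbf z$;
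- $\tau$ is the first $k\ge1$ such that $X_k$ is collapsed;
- $\theta_z$ is the first $k\ge0$ at which some particle occupies the site $z$.

Starting from a collapsed configuration, the set of sites visited so far is an interval, which gains at most one site at each step.

We denote by $[a,b]$ the set of points between $a$ and $b$, in either order. For integers $a\ne b$, define the escape and crossing probabilities

$$
p(a,b)=\mathbb P_a[T_b<T_a],\qquad c(a,b)=\mathbb P_a\big[T_b<T_a,\text{ no particle leaves }[a,b]\text{ before }T_b\big],
$$

and put $c(a,a)=1$. Note that $c(a,b)$ depends only on the restriction of $U$ to $[a,b]$.

The letter $C$ denotes constants which depend on the model but not on the landscape.

### 2.2 Takeovers and recurrence

**Lemma 2.1** *There are $\delta\in(0,1)$, $\kappa>0$ and $C$, depending only on $N,\mu,w_\pm$, such that the following holds in every landscape.*

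*(i) If a particle is at $z$, then with probability at least $\delta$ it stays there during the next $N-1$ steps, no mutation occurs, and the chain ends at $\mathbf z$. We call this event a takeover.*

*(ii) $c(z,z\pm1)\ge\delta$.*

*(iii) From any configuration, $\mathbb P[\tau\ge k]\le Ce^{-4\kappa k}$.*

**Proof:** If $x_j=z$, prescribe the $N-1$ replacements $x\mapsto x^{i,j}$, $i\neq j$, in a fixed order. Each has probability at least $w_-/\Lambda$. For (ii), let one mutation precede them. Thus $\delta=(\mu/\Lambda)(w_-/\Lambda)^{N-1}$ is suitable. Iterating (i) gives (iii). ∎

By concatenating trajectories we obtain, for $y\in[a,b]$,

$$
c(a,b)\ge c(a,y)\,c(y,b),\qquad c(a,b)\ge\delta^{|b-a|}. \tag{4}
$$

We may also finish a crossing by a takeover at $b$. For $y\in[a,b]\setminus\{a\}$ this gives

$$
c(a,b)\ge\delta\,c(a,y)\,\mathbb P_y[\theta_b<\theta_a]. \tag{5}
$$

**Proposition 2.2** *The chain is recurrent in $\mathbf P$-almost every landscape.*

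**Proof:** Transience is a translation invariant event. Suppose it has probability one. By lemma 2.1(i), each site is then occupied only finitely many times. After the last occupation of $0$ and the next collapse, all particles remain on one side of $0$. Hence either they all tend to $+\infty$ or they all tend to $-\infty$. Let $h_+(x)$ and $h_-(x)$ be the probabilities of these two events, starting from $x\in\mathbb Z^N$.

The events $\{h_\pm(\mathbf 0)>0\}$ are translation invariant by irreducibility, and reflection exchanges them. Since $h_++h_-=1$, both have probability one.

On the event of going to $+\infty$, the martingale $h_-(X_k)$ tends to $0$ and every site $z>0$ is visited. Lemma 2.1(i) gives $h_-(X_{\theta_z})\ge\delta h_-(\mathbf z)$, so $h_-(\mathbf z)\to0$ as $z\to+\infty$, $\mathbf P$-a.s. This is impossible for a stationary sequence of positive random variables. ∎

### 2.3 Resistances

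Fix a recurrent landscape. Let $\pi$ be the invariant measure of $X$ with $\pi(\mathbf 0)=1$, and write

$$
\pi_z=\pi(\mathbf z)=e^{-\Psi(z)}.
$$

We call $\Psi$ the *effective potential*. Under $\mathbb P_a$, the mean number of visits to $\mathbf b$ at times $0\le k<T_a$ is $\pi_b/\pi_a$. For $b\ne a$ it also equals $p(a,b)/p(b,a)$. Therefore

$$
\Psi(b)-\Psi(a)=\log\frac{p(b,a)}{p(a,b)}\le-\log c(a,b), \tag{6}
$$

and the resistance $r(a,b)=1/(\pi_a\,p(a,b))$ is symmetric. The usual one-dimensional estimates remain valid without reversibility.

**Lemma 2.3** *For distinct integers $a,b,z$ and for $k\ge0$,*

$$
\delta\,e^{\max_{[a,b]}\Psi}\le r(a,b)\le\delta^{-1}|b-a|\,e^{\max_{[a,b]}\Psi}, \tag{7}
$$

$$
\mathbb P_z[T_a<T_b]\le\frac{r(z,b)}{r(z,a)},\qquad\mathbb P_b[X_k=\mathbf z]\le\frac{\pi_z}{\pi_b}. \tag{8}
$$

**Proof:** For a finite irreducible chain with invariant probability $m$, the mean commute time between $a$ and $b$ is $1/(m(a)\mathbb P_a[T_b<T_a])$ (see [1, chapter 2]). Apply this to $X$ observed only on three collapsed states. Its commute times are a common multiple of the resistances, so $r$ satisfies the triangle inequality. Since $r(y,y+1)\le1/(\delta\pi_y)$, the upper bound in (7) follows.

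Let $y$ lie strictly between $a$ and $b$. A trajectory from $\mathbf a$ to $\mathbf b$ visits the site $y$, and a takeover at time $\theta_y$ shows that $p(a,y)\ge\delta p(a,b)$. Hence $r(a,b)\ge\delta r(y,a)\ge\delta/\pi_y$. For $y\in\{a,b\}$ we have $r(a,b)\ge1/\pi_y$ directly.

Decomposing the trajectory into excursions from $\mathbf z$ gives $\mathbb P_z[T_a<T_b]\le p(z,a)/p(z,b)$, which is the first part of (8). The second part follows from the invariance of $\pi$. ∎

**Remark 2.4:** Consider two Fleming-Viot particles, and let $\mathcal G$ be the kernel of $(U-\mu\Delta)^{-1}$ on $\mathbb Z$. Since $\sum_y\mathcal G(x,y)U(y)=1$, the measure $\mathcal G(x_1,x_2)$ is invariant for (3). This is the lattice version of the formula in [9]. As $1/(2\mu+\max K)\le\mathcal G(z,z)\le1/\min K$, the effective potential is bounded in this case.

## 3 Fluctuations of the effective potential

We extend $\Psi$ to $\mathbb R$ by linear interpolation. The goal of this section is the following result.

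**Theorem 3.1** *There is $\sigma\in[0,\infty)$ such that $(\Psi(ns)/\sqrt n)_{s\in\mathbb R}$ converges in law to $\sigma W$ as $n\to\infty$, for locally uniform convergence. Here $W$ is a standard two-sided Brownian motion. If $\sigma=0$, then $\sup_n\mathbf E[\Psi(n)^2]<\infty$.*

By (6) and lemma 2.1, the increments of $\Psi$ are bounded. They form a stationary ergodic sequence, and they are centered by reflection. Thus

$$
\Psi(z)=o(|z|)\qquad\mathbf P\text{-a.s.} \tag{9}
$$

The difficulty is that each increment depends on the whole landscape. We will show that $p$ may be replaced by the local quantity $c$ in (6), with an error whose moments do not grow with $|b-a|$.

### 3.1 A last excursion decomposition

**Lemma 3.2** *In a recurrent landscape, for $a\ne b$,*

$$
p(a,b)\le C\Big(\sum_{x\in\mathbb Z}e^{-2\kappa|x-a|}\frac{\pi_x}{\pi_a}\Big)\sum_{y\in[a,b]\setminus\{a\}}e^{-2\kappa|y-a|}\min\Big(1,\frac{c(a,b)}{c(a,y)}\Big).
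$$

**Proof:** Assume $a<b$ and start from $\mathbf a$. By an excursion we mean the part of the trajectory between two successive collapse times, endpoints included.

On $\{T_b<T_a\}$, consider the last excursion which starts before $\theta_b$ and visits the site $a$. It exists, since the first excursion qualifies, and it starts before $T_a$. There are two possibilities:

- it also visits the site $b$, in which case we put $y=b$;
- it ends at some $\mathbf y$, after which the site $b$ is reached before the site $a$; this forces $a<y<b$.

The mean number of excursions which start from $\mathbf x$ before $T_a$ is $\pi_x/\pi_a$. If such an excursion visits the sites $a$ and $y$, it lasts at least $(|x-a|+|y-a|)/2$ steps. Lemma 2.1(iii) and the strong Markov property therefore give

$$
p(a,b)\le C\sum_x\frac{\pi_x}{\pi_a}\sum_{a<y\le b}e^{-2\kappa(|x-a|+|y-a|)}\,\mathbb P_y[\theta_b<\theta_a].
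$$

We conclude with (5). ∎

### 3.2 Estimates on crossing costs

Define

$$
D(a,b)=-\log c(a,b)-\log c(b,a).
$$

By (4), $D$ is subadditive along $\mathbb Z$ and $0\le D(a,b)\le2|b-a|\log(1/\delta)$. Put

$$
R_a=\sup_y\big(D(a,y)-\kappa|y-a|\big),\qquad R_a^*=\sup_y\big(D(a,y)-\tfrac\kappa2|y-a|\big),
$$

so that $0\le R_a\le R_a^*$.

**Lemma 3.3** *We have $\mathbf E[D(0,n)]=o(n)$, and $R_0^*$ has moments of all orders.*

**Proof:** By (7) and (9), $p(0,n)\ge e^{-o(n)}$ almost surely. By (9) again, the sum over $x$ in lemma 3.2 is finite for $a=0$. Fix $\varepsilon>0$ and split the sum over $y$ at $\varepsilon n$. With a finite constant $C(U)$, we get

$$
p(0,n)\le C(U)\big(\delta^{-\varepsilon n}c(0,n)+e^{-2\kappa\varepsilon n}\big).
$$

Hence $\liminf n^{-1}\log c(0,n)\ge\varepsilon\log\delta$, and so $n^{-1}\log c(0,n)\to0$ almost surely. Bounded convergence and reflection give the first assertion.

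Choose $m$ with $\mathbf E[D(0,m)]\le\kappa m/4$. For $y>0$, subadditivity gives

$$
D(0,y)\le C+\sum_{0\le j<\lfloor y/m\rfloor}D(jm,(j+1)m).
$$

The even terms are bounded and i.i.d., and so are the odd terms. Hoeffding's inequality yields $\mathbf P[D(0,y)>\kappa|y|/2]\le Ce^{-|y|/C}$, and the same holds for $y<0$. If $R^*_0>s>0$, this event occurs for some $y$ with $|y|>s/(2\log(1/\delta))$. Thus $R_0^*$ has an exponential tail. ∎

For $a<b$, let

$$
\Phi(a,b)=\log\frac{c(b-1,a)}{c(a,b-1)}.
$$

This variable is a function of $U(a),\dots,U(b-1)$. It is centered, as one sees by reflecting this interval.

**Proposition 3.4** *Almost surely, for all $a<b$,*

$$
|\Psi(b)-\Psi(a)-\Phi(a,b)|\le C+2R_a+2R_{b-1}. \tag{10}
$$

**Proof:** By (6), both $\pi_x/\pi_a$ and $1/c(a,x)$ are at most $e^{R_a+\kappa|x-a|}$. Lemma 3.2 then shows that for all $z\ne a$,

$$
c(a,z)\le p(a,z)\le Ce^{2R_a}c(a,z).
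$$

Use this for the pairs $(a,b-1)$ and $(b-1,a)$ in (6), and recall that $\Psi(b)-\Psi(b-1)$ is bounded. ∎

### 3.3 Proof of theorem 3.1

The right hand side of (10) is bounded in $L^4(\mathbf P)$. Hence, for $a_0<\dots<a_k$,

$$
\Big\|\Phi(a_0,a_k)-\sum_{j=1}^k\Phi(a_{j-1},a_j)\Big\|_4\le Ck, \tag{11}
$$

where the summands are independent and centered. With $s_n=\|\Phi(0,n)\|_2$, we deduce

$$
|s_{kn}-\sqrt k\,s_n|\le Ck .
$$

Take $k=2$ and sum along $n,2n,4n,\dots$. This shows that $s_{2^jn}/\sqrt{2^jn}$ has a limit $\sigma_n$ as $j\to\infty$, and that $|s_n-\sigma_n\sqrt n|\le C$. Since also $|s_{2^jn}-\sqrt n\,s_{2^j}|\le Cn$, all the $\sigma_n$ have a common value $\sigma$. Thus

$$
|s_n-\sigma\sqrt n|\le C,
$$

which together with (10) proves the last assertion of the theorem.

Next let $q_n=\|\Phi(0,n)\|_4$. For $n\ge2$ and $m=\lfloor n/2\rfloor$, (11) gives

$$
q_n\le C+\big(q_m^4+q_{n-m}^4+Cn^2\big)^{1/4}.
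$$

As $m^2+(n-m)^2\le\frac59n^2$, induction shows that $q_n\le M\sqrt n$ for a large enough constant $M$. Therefore $\mathbf E[(\Psi(b)-\Psi(a))^4]\le C(b-a)^2$, and Kolmogorov's criterion gives tightness.

For the finite-dimensional distributions, use a grid of mesh $m=\lfloor n^{3/4}\rfloor$. Moving finitely many points $ns$ to this grid changes the values of $\Psi$ by $O(\sqrt m)$ in $L^2$. Replacing $O(n^{1/4})$ increments of $\Psi$ by the variables $\Phi(jm,(j+1)m)$ costs $O(n^{1/4})$. Both errors are $o(\sqrt n)$. The block variables are i.i.d. and centered, with variance $\sigma^2m+o(m)$ and fourth moment $O(m^2)$. Lyapunov's central limit theorem completes the proof. ∎

## 4 Localization

Recall that all the particles start from the origin.

**Theorem 4.1** *Assume that $\sigma>0$. There are integers $b_t=b_t(U)$ such that, as $t\to\infty$:*

*(i) for every $\varepsilon>0$, $\ \mathbb P_0\big[\max_i|\xi_t^i-b_t|>\varepsilon(\log t)^2\big]\to0$ in $\mathbf P$-probability;*

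*(ii) $\sigma^2b_t/(\log t)^2$ converges in law to the density (2);*

*(iii) $\sup_{s\le t}\max_i|\xi^i_s|/(\log t)^2$ is tight under the law averaged over the landscape.*

We follow Sinai's valley argument [14, 15], with lemma 2.3 in place of the explicit formulae for nearest neighbour walks.

We need the following classical facts [7, 12]. Almost surely, the Brownian path $W$ has points $a<\beta<a'$, with $a<0<a'$ and $\beta\ne0$, such that:

- $\beta$ is the only minimum point of $W$ on $[a,a']$, $a$ is the only maximum point on $[a,\beta]$, and $a'$ is the only maximum point on $[\beta,a']$;
- $\min(W(a),W(a'))>W(\beta)+1$;
- $d=\max\{W(y)-W(x):x\in[a,a'],\ y\in[x,\beta]\}<1$.

These points are three consecutive 1-extrema of $W$, and $\beta$ has the density (2).

Let $b_t$ be the smallest median of $\xi_t^1$ under $\mathbb P_0$, and put $n=(\log t)^2/\sigma^2$. It suffices to let $t\to\infty$ along an arbitrary sequence. By theorem 3.1 and Skorokhod's representation, we can give each $t$ its own landscape of law $\mathbf P$, in such a way that $\Psi(n\,\cdot)/\log t\to W$ locally uniformly, almost surely. Fix such a realization. By symmetry we may assume that $\beta>0$.

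Put $A=\lfloor na\rfloor$, $A'=\lfloor na'\rfloor$, $\zeta=\theta_A\wedge\theta_{A'}$ and $m=\lceil\log t\rceil$. Let $b$ be an integer minimizing $\Psi$ on $[A,A']$, so that $b/n\to\beta$. By (7), uniformly over distinct $x,y\in[A,A']$,

$$
\pi_x=t^{-W(x/n)+o(1)},\qquad r(x,y)=t^{\max_{[x/n,y/n]}W+o(1)}. \tag{12}
$$

We will show that, with probability tending to one, no particle leaves $[A,A']$ before time $t$, and that every $\xi_t^i/n$ tends to $\beta$ in probability. This implies $b_t/n\to\beta$ and the three assertions.

### 4.1 Reaching the bottom

By (8) and (12),

$$
\mathbb P_0[T_A<T_b]\le t^{\max_{[0,\beta]}W-W(a)+o(1)}\to0.
$$

On the other side, the particles could pass $b$ without collapsing there. Consider the sites $z=b+jN$, $1\le j\le m$. Their first occupation times are at least $N$ steps apart, and each offers a takeover. So with probability at least $1-(1-\delta)^m$, the chain collapses at one of them before $T_{A'}$. For such a site, (8) and (12) give

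$$
\mathbb P_z[T_{A'}<T_b]\le t^{W(\beta)-W(a')+o(1)}.
$$

Thus $\mathbb P_0[T_{A'}<T_b]\to0$. Considering a takeover at time $\zeta$, we obtain

$$
\mathbb P_0[\zeta<T_b]\le\delta^{-1}\big(\mathbb P_0[T_A<T_b]+\mathbb P_0[T_{A'}<T_b]\big)\to0.
$$

For $z\in[A,A']\setminus\{b\}$, the mean number of visits to $\mathbf z$ before $T_b$ is at most

$$
1/p(z,b)=\pi_z\,r(z,b)\le t^{d+o(1)}.
$$

There are $O(n)$ such sites, and the mean time between two collapses is bounded. Hence $\mathbb E_0[T_b\wedge\zeta]\le t^{d+o(1)}$. Therefore, with probability tending to one, $T_b<\zeta$ and $T_b\le t^{(1+d)/2}=o(t)$.

### 4.2 Staying near the bottom

By a takeover at time $\zeta$ and the second part of (8),

$$
\mathbb P_b[\zeta\le2\Lambda t]\le\delta^{-1}(2\Lambda t+N)\,\frac{\pi_A+\pi_{A'}}{\pi_b}\to0.
$$

Let $k\le2\Lambda t$. Except with probability $Ce^{-4\kappa m}$, there is a collapse time between $(k-m)_+$ and $k$. At time $k$, all particles are then within distance $m=o(n)$ of the site of that collapse. Consequently, uniformly in $k$,

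$$
\mathbb P_b\Big[\max_i|X_k^i-b|>2\varepsilon n\Big]\le o(1)+(m+1)\sum_{z\in[A,A'],\ |z-b|>\varepsilon n}\frac{\pi_z}{\pi_b}.
$$

The last term tends to zero by (12), because $\beta$ is the only minimum point of $W$ on $[a,a']$.

Finally, $\mathcal N_t$ is independent of $X$ and belongs to $[\Lambda t/2,2\Lambda t]$ with probability tending to one. The strong Markov property at $T_b$ ends the proof of theorem 4.1. ∎

## 5 Periodic landscapes

Remark 2.4 shows that $\sigma$ can vanish. In a periodic landscape the particles have a common deterministic speed $v$, and we use it as a test, in the spirit of Livšic's periodic orbit criterion for coboundaries.

**Theorem 5.1** *If some periodic landscape with values in $K$ has nonzero speed, then $\sigma>0$. Such a landscape exists in each of the cases (a), (b) and (c) of the introduction, so the conclusions of theorem 4.1 hold in these cases.*

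### 5.1 The speed

Let $U$ be positive and $\ell$-periodic. Consider the process modulo the diagonal translations by multiples of $\ell$. By lemma 2.1, its return times to the class of $\mathbf 0$ have exponential moments. So it has an invariant probability $\hat\pi$, and the renewal theorem gives a constant $v$ such that $\xi_t^i/t\to v$ almost surely and in $L^1$, for every $i$.

The diameter of a configuration is at most the number of steps since the last collapse. Its moments under $\hat\pi$ are therefore bounded in terms of $N,\mu,w_\pm$ only.

Suppose that $F(x)-ax_1$ is invariant under the above translations and bounded by a polynomial in the diameter. Dynkin's formula, applied to the stationary process over a long time interval, gives

$$
\hat\pi(\mathcal LF)=a\,v. \tag{13}
$$

Let $\mathbb Z_\ell=\mathbb Z/\ell\mathbb Z$, and let $\rho$ be the invariant probability of the projection of $\xi$ on $\mathbb Z_\ell^N$. Let $\phi_i(x)$ be the probability, starting from $x$, that the whole population eventually descends from particle $i$. This is a function on $\mathbb Z_\ell^N$, and $\sum_i\phi_i=1$ because takeovers keep occurring. Write $\nabla h(z)=h(z+1)-h(z-1)$, and $\nabla_i$ for this operator acting on $x_i$.

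**Lemma 5.2** *We have*

$$
v=\mu\,\rho(N\nabla_1\phi_1). \tag{14}
$$

*For the Moran and Fleming-Viot rules, $\phi$, $\rho$ and $v$ are rational functions of $(\mu,U(0),\dots,U(\ell-1))$, without poles at positive arguments.*

**Proof:** Give the particles real marks $y_i$, which are copied in replacements and unchanged by mutations. The mean of the final common mark is $\sum_i\phi_i(x)y_i$, so this function is harmonic for the marked process. Conversely, any harmonic function of this form whose coefficients sum to one is that mean, by martingale convergence.

Thus $\phi$, like $\rho$, is the unique solution of a finite linear system. For our two rules, the coefficients of these systems are polynomial in the parameters. The unique solution of $M\phi=b$ is $(M^{\mathsf T}M)^{-1}M^{\mathsf T}b$, which proves rationality.

For $F(x)=\sum_i\phi_i(x)x_i$, harmonicity leaves only $\mathcal LF=\mu\sum_i\nabla_i\phi_i$. Now (14) follows from (13) and exchangeability. ∎

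### 5.2 A nonzero speed forces $\sigma>0$

Suppose that a periodic landscape with values in $K$ has $v\ne0$. After a reflection, we may assume that $v>0$. In this landscape all particles tend to $+\infty$. By periodicity, there is $M$ such that $\mathbb P_z[\theta_{z-M}=\infty]\ge1/2$ for every $z$. By (4) and (5), it follows that $c(x,y)\ge\delta^{M+1}/2$ for all $x<y$.

Return to the random landscape. Put $c_0=\delta^{M+1}/4$ and

$$
\mathcal E_L=\{c(x,y)>c_0\text{ for all }-L\le x<y\le L\}.
$$

Each $c(x,y)$ is a sum of nonnegative continuous path weights, hence is lower semicontinuous in $U$. So $\mathcal E_L$ is a nonempty open subset of $K^{[-L,L]}$, and $\mathbf P[\mathcal E_L]>0$.

On $\mathcal E_L$, start from $\mathbf L$ and let $-L<x<L$. At time $\theta_x$, with probability at least $\delta c_0$, there is a takeover at $x$ followed by a crossing from $x$ to $L$. In that case $T_L<\theta_{x-1}$. Therefore

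$$
p(L,-L)\le(1-\delta c_0)^{2L-1},\qquad p(-L,L)\ge c_0,
$$

whatever the landscape is outside $[-L,L]$.

Fix an integer $J$ with $\kappa(J-1)\ge16\log(1/\delta)$. By (6), there is $c_1>0$ such that on $\mathcal E_L$,

$$
\Psi(JL)-\Psi(-JL)\le-c_1L+C+D(L+1,JL)+D(-JL,-L-1).
$$

The last two terms are independent of $\mathcal E_L$ and have mean $o(L)$. Hence

$$
\mathbf E\big[\Psi(JL)-\Psi(-JL)\,\big|\,\mathcal E_L\big]\longrightarrow-\infty. \tag{15}
$$

We next check that the conditioning does not spoil the error terms in (10):

$$
\mathbf E[R_a\,|\,\mathcal E_L]\le2\,\mathbf E[R_0^*]\qquad\text{for }|a|\ge JL. \tag{16}
$$

Take $a\ge JL$, the other case being symmetric. Define

$$
R'=\sup_{y>L}\big(D(a,y)-\tfrac\kappa2|y-a|\big),\qquad R''=\sup_{y<-L}\big(D(-L-1,y)-\tfrac\kappa2|y+L+1|\big).
$$

These variables are nonnegative, independent of $\mathcal E_L$, and bounded by $R_a^*$ and $R^*_{-L-1}$ respectively. For $y\le L$ we have $|y-a|\ge(J-1)L$, so subadditivity and the choice of $J$ give

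$$
D(a,y)\le R'+R''+\tfrac\kappa2|y-a|+8L\log(1/\delta)\le R'+R''+\kappa|y-a|.
$$

Thus $R_a\le R'+R''$, which proves (16).

Now suppose that $\sigma=0$. Then $(\Psi(k))_{k\ge1}$ is bounded in $L^2(\mathbf P)$, and so are the $\Phi(a,b)$. Let $-Z_0$ be a weak limit point of the Cesàro means of $\Psi$, and let $Z_a$ be $Z_0$ evaluated on the landscape shifted by $a$. The shift by one transforms $\Psi(k)$ into $\Psi(k+1)-\Psi(1)$. Hence $\Psi(1)=Z_1-Z_0$, and so $\Psi(b)-\Psi(a)=Z_b-Z_a$ for all integers $a,b$.

By (10), for $k>JL$,

$$
|Z_{JL}|\le|Z_k|+|\Phi(JL,k)|+C+2R_{JL}+2R_{k-1}.
$$

Take the expectation given $\mathcal E_L$ and let $k\to\infty$. The first term tends to $\mathbf E|Z_0|$, because the shift is mixing. The second is independent of $\mathcal E_L$, and the last two are controlled by (16). So $\mathbf E[\,|Z_{JL}|\,|\,\mathcal E_L]$ is bounded uniformly in $L$. The same holds for $Z_{-JL}$. This contradicts (15), and proves the first assertion of theorem 5.1.

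### 5.3 A Moran ratchet

**Proposition 5.3** *Let $U$ be 6-periodic, equal to $u'>0$ on $\{0,1,3\}$ and to $u>0$ on $\{2,4,5\}$. For the Moran rule and any $N\ge2$, as $\mu\to\infty$,*

$$
v=\frac{N-1}{9N^3}\Big(\frac18+\frac1{36}-\frac1{100}-\frac1{196}\Big)\frac{(u'-u)^3}{\mu^2}+O(\mu^{-3}).
$$

**Proof:** We first consider any $\ell$-periodic landscape. Put $n=N-1$ and $\epsilon=1/(N\mu)$. For a function $h$ on $\mathbb Z_\ell$, write $h_i=h(x_i)$ and $\bar h=N^{-1}\sum_ih_i$.

On any power of $\mathbb Z_\ell$, let $\langle\cdot\rangle$ be the uniform average, and let $G$ be the inverse of $-\Delta$ on centered functions. The operator $\nabla$ is antisymmetric and commutes with $G$. Set $V=U-\langle U\rangle$ and $g=GV$.

*Expansion of $\phi$.* We have $\mathcal L=\mu(\Delta+\epsilon B)$, where $Bf=\sum_{i,j}U_j\,(f(x^{i,j})-f(x))$. The harmonicity used in lemma 5.2 reads

$$
-\Delta\phi_i=\epsilon\Big(B\phi_i+\sum_k\big(U_i\,\phi_k(x^{k,i})-U_k\,\phi_i(x^{i,k})\big)\Big). \tag{17}
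$$

Since $\phi$ and $\rho$ are bounded rational functions of $\epsilon>0$, they have Taylor expansions at $0$. Exchangeability gives $\langle\phi_i\rangle=1/N$. Hence (17) yields

$$
\phi_i=\frac1N+\epsilon\psi_i+\epsilon^2\chi_i+O(\epsilon^3),\qquad\psi_i=g_i-\bar g.
$$

Direct substitution shows that

$$
B\psi_i=-N\bar U\psi_i,\qquad\sum_k\psi_k(x^{k,i})=n\psi_i,\qquad\psi_i(x^{i,k})=\frac{n\psi_k+\psi_i}N .
$$

The second order of (17) is therefore

$$
-\Delta\chi_1=-2\langle U\rangle\psi_1+nV_1\psi_1-\frac nN\sum_kV_k\psi_k-(N+1)\bar V\psi_1.
$$

In $N$ times the right hand side, the coefficients of $V_1g_1$, $V_1g_k$ and $V_kg_1$ (for $k\ne1$) are $n(n-2)$, $-(n-2)$ and $-n$. Terms which do not involve $x_1$ are annihilated by $\nabla_1$. Thus

$$
N\nabla_1\chi_1=-2n\langle U\rangle(G\nabla g)_1+n(n-2)\big(G\nabla(Vg)\big)_1-\sum_{k\ge2}(GQ)(x_1,x_k), \tag{18}
$$

where $Q=(n-2)\,\nabla V\otimes g+n\,\nabla g\otimes V$.

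*Expansion of $\rho$.* Write $\rho=\langle\cdot\rangle+\epsilon\rho_1+\epsilon^2\rho_2+O(\epsilon^3)$. For centered $f$, stationarity gives $\rho(f)=\epsilon\rho(BGf)$. Under an exchangeable measure, $Bh_1$ has the same integral as $n\big((Vh)_1-h_1V_2\big)$.

For $F$ on $\mathbb Z_\ell^2$, put $[F]=\ell^{-1}\sum_zU(z)F(z,z)$. If $F(x_1,x_2)$ is centered in each variable, then $\langle BF\rangle=2[F]$. For such $F$ and for centered $h$, we deduce

$$
\rho_1(h_1)=n\langle gh\rangle,\qquad\rho_1(F)=2[GF],\qquad\rho_2(h_1)=n^2\langle gV\,Gh\rangle-2n\big[G\big((Gh)\otimes V\big)\big]. \tag{19}
$$

*Expansion of $v$.* We use (14), noting that $N\nabla_1\psi_1=n(\nabla g)_1$. Gradients have zero uniform average, and $\langle g\nabla g\rangle=\langle g\,G\nabla g\rangle=0$. So $v/\mu$ has no term of order lower than $\epsilon^3$. With $I=\langle gV\,G\nabla g\rangle$, formulae (18) and (19) show that its coefficient of order $\epsilon^3$ is

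$$
n^3I-2n^2\big[G\big((G\nabla g)\otimes V\big)\big]-n^2(n-2)I-2n[G^2Q].
$$

Applying $-\Delta$ to both sides verifies the two identities

$$
GQ=n\,\nabla g\otimes g-2G(\nabla V\otimes g),\qquad G\big((G\nabla g)\otimes V+\nabla g\otimes g\big)=(G\nabla g)\otimes g.
$$

Since $[(G\nabla g)\otimes g]=I$, all the multiples of $I$ cancel. We are left with

$$
v=4n\mu\epsilon^3\,\Gamma+O(\mu^{-3}),\qquad\Gamma=\big[G^2(\nabla V\otimes g)\big]. \tag{20}
$$

*The 6-periodic landscape.* Write $U(z)=\sum_k\hat U_ke^{\mathrm i\pi kz/3}$ and $\lambda_k=2-2\cos(\pi k/3)$, so that $\lambda_1=1$, $\lambda_2=3$ and $\lambda_3=4$. Then

$$
\Gamma=\sum_{j,k\ne0}\hat U_j\hat U_k\hat U_{-j-k}\,\frac{2\mathrm i\sin(\pi j/3)}{\lambda_k(\lambda_j+\lambda_k)^2}.
$$

The terms with $j+k=0$ cancel by oddness. In units of $(u'-u)/6$, we have $\hat U_1=e^{-\mathrm i\pi/3}$, $\hat U_2=\sqrt3\,e^{-\mathrm i\pi/6}$ and $\hat U_3=-1$. The remaining terms come from the following three triples and from their opposites, which give the complex conjugate contributions.

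| $\{j,k,-j-k\}$ | product of the $\hat U$ | sum of the fractions, divided by $\mathrm i\sqrt3$ |
|---|---|---|
| $\{1,1,4\}$ | $-\mathrm i\sqrt3$ | $\frac14+\frac1{48}-\frac1{16}$ |
| $\{1,2,3\}$ | $\mathrm i\sqrt3$ | $\frac1{48}+\frac1{16}+\frac1{100}+\frac1{196}$ |
| $\{2,2,2\}$ | $-3\mathrm i\sqrt3$ | $\frac1{108}$ |

Hence $\Gamma=\frac1{36}\big(\frac18+\frac1{36}-\frac1{100}-\frac1{196}\big)(u'-u)^3$, and (20) gives the result. ∎

### 5.4 End of the proof of theorem 5.1

Let $v(\mu,u,u')$ be the speed in proposition 5.3. For distinct $u,u'\in K$, it is a nonzero rational function of $\mu$, so it has finitely many zeros. This settles case (b).

In case (a), fix $\mu$ and suppose that $v(\mu,\cdot,\cdot)$ vanishes on $K^2$. As $K$ is infinite, this rational function vanishes identically. A change of time scale gives $v(s\mu,su,su')=s\,v(\mu,u,u')$. So $v$ would vanish for all values of the three parameters, contradicting proposition 5.3.

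In case (c), fix $\mu$. Proposition A.1 below provides a period $\ell$ for which the speed is a nonzero rational function of $(U(0),\dots,U(\ell-1))$. As $K$ is infinite, this function cannot vanish on $K^\ell$. ∎

**Remark 5.4:** We do not know whether the exceptional set in case (b) is empty. The proof gives no useful information on the dependence of $\sigma$ on $N$, and it is specific to dimension one.

## Appendix: about the speed of Fleming-Viot systems

Circulation for three or more Fleming-Viot particles was found in [10]. We need it for the simple random walk with a prescribed rate, and we obtain it from slowly varying landscapes. Put $n=N-1$ and

$$
f=\psi^{-3},\qquad\psi(y)=3+\sin2\pi y+\sin4\pi y .
$$

Then $\int_0^1f'^3f^{-4}=-27\int_0^1\psi'^3\ne0$.

**Proposition A.1** *For fixed $\mu>0$ and $N\ge2$, the speed $v_\ell$ of the Fleming-Viot system in the landscape $U(z)=nf(z/\ell)$ satisfies*

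$$
\lim_{\ell\to\infty}\ell^3v_\ell=\mu^2\,\frac{(N-1)(N-2)}4\ \frac{\int_0^1f'^3f^{-4}}{\int_0^1f^n\int_0^1f^{-n}}.
$$

**Proof:** Consider the process on $\mathbb R^N$ without mutations, in which particle $i$ jumps onto each other particle at rate $f(y_i)$. For a smooth function $s$ with 1-periodic derivative, let $H_s(y_1,\dots,y_N)$ be the mean of $s$ at the final common position.

This function is symmetric and is annihilated by the selection operator. It equals $\sum_iF_i\,s(y_i)$, where the fixation probabilities $F_i$ are smooth functions of $(f(y_1),\dots,f(y_N))$ with sum one. So each of its derivatives of positive order is bounded by a constant times one plus the diameter.

If $k$ coordinates equal $z$ and the others equal $y$, the gambler's ruin formula gives $H_s=s(y)+h_k$, where

$$
h_k=\frac{1+r+\dots+r^{k-1}}{1+r+\dots+r^{n}}\,\big(s(z)-s(y)\big),\qquad r=\frac{f(z)}{f(y)}.
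$$

Write $\mathsf A=\sum_i\partial_i^2$, $\alpha=f'/f$ and $\gamma=f''/f$. Differentiating $h_1$ twice in $z$, we find on the diagonal

$$
\mathsf AH_s=s''-n\alpha s'. \tag{21}
$$

*Derivatives on the diagonal.* Let $H=H_s$ with $s'=f^n$, so that $\mathsf AH$ vanishes on the diagonal. Let $a_j(y)=N\partial_1^jH(y,\dots,y)$. When $f'(y)\neq0$ and $z=y+d$, an expansion around the midpoint gives

$$
Nh_1=f(y)^n\,\frac{\int_y^zf'\int_y^zf^n}{\int_y^zf'f^n}=f(y)^n\Big(d-\frac n{12}\,\gamma\big(y+\tfrac d2\big)d^3+O(d^5)\Big).
$$

Thus $a_1=f^n$, $a_2=0$, $a_3=-\frac n2\gamma f^n$ and $a_4=-n\gamma'f^n$. By continuity these formulae hold for all $y$.

Differentiating $a_3$ along the diagonal gives $nN\partial_1^3\partial_2H=a_3'-a_4$. Differentiating the identity $h_2-2h_1=(r-1)h_1$ four times in $z$ gives

$$
8N\partial_1^3\partial_2H+6N\partial_1^2\partial_2^2H=4\alpha a_3+4(\gamma'+\alpha\gamma)a_1.
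$$

It follows that $nN\partial_1^2\partial_2^2H=\frac{n(n+2)}3\alpha\gamma f^n$. So, on the diagonal,

$$
\mathsf A^2H=nf^n\Big(\frac{n+2}3\,\alpha\gamma-\gamma'\Big). \tag{22}
$$

*Three applications of (13).* Let $Y=x_1/\ell$ modulo 1 and $q(x)=\sum_{i<j}(x_i-x_j)^2$. The moments of the diameter under $\hat\pi$ are bounded uniformly in $\ell$, which controls all the Taylor remainders below.

First take $F=H_s(\cdot/\ell)$ with $s$ periodic. By (21), $\hat\pi\big((f^n(f^{-n}s')')(Y)\big)\to0$. Every smooth periodic $\varphi$ with $\int_0^1\varphi f^{-n}=0$ has the form $f^n(f^{-n}s')'$. Hence, for every smooth periodic $\varphi$,

$$
\hat\pi(\varphi(Y))\longrightarrow\int_0^1\varphi f^{-n}\Big/\int_0^1f^{-n}. \tag{23}
$$

Next take $F=\varphi(Y)q/f(Y)$. Since $\Delta q=2Nn$ and $\sum_{i\ne j}(q(x^{i,j})-q(x))=-2q(x)$, we get

$$
\hat\pi(\varphi(Y)q)=\mu Nn\,\hat\pi\big((\varphi/f)(Y)\big)+O(1/\ell). \tag{24}
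$$

Finally take $F=H(\cdot/\ell)$. The function $\mathsf AH$ is symmetric and vanishes on the diagonal. So its gradient vanishes there, and its Hessian there is a multiple of that of $q$. Evaluating $\mathsf A^2H$ at $(Y,\dots,Y)$, we obtain

$$
\frac{v_\ell}\ell\int_0^1f^n=\frac\mu{\ell^4}\,\hat\pi\Big(\frac{\mathsf A^2H}{2Nn}\,q+\frac{a_4(Y)}{12}\Big)+O(\ell^{-5}).
$$

We now apply (24) and (23). The term containing $a_4$ disappears in the limit, because $\int_0^1a_4f^{-n}=0$. Therefore

$$
\lim_{\ell\to\infty}\ell^3v_\ell\int_0^1f^n\int_0^1f^{-n}=\frac{\mu^2}2\int_0^1\frac{\mathsf A^2H}{f^{n+1}} .
$$

By (22) and two integrations by parts, the last integral equals

$$
\frac{n(n-1)}3\int_0^1\frac{f'f''}{f^3}=\frac{n(n-1)}2\int_0^1\frac{f'^3}{f^4}.
$$

∎
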